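# Partial $q^\pi$-Realizability with a Small Actor: One Threshold Is Hard, Nondegenerate Softmax Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial $q^\pi$-realizability, a learner competes with a policy set whose members all have action values linear in $d$ *critic* features. The policies are greedy or softmax in $d'$ *actor* features. Karimi and Tan proved that both versions are hard, using one actor parameter per Boolean variable. We ask what happens when the actor is small, and find that the two versions then separate.

The greedy problem is hard already with two actions and $d'=2$, where a policy is a single threshold. It has no polynomial-time algorithm unless NP = RP, and it unconditionally requires $2^{\Omega(d)}$ queries to a generative model.

The softmax problem can be solved from polynomially many ordinary episodes for every $d'$, and in polynomial time for every fixed $d'$, provided the actor features satisfy no short integer relation. This condition allows any number of states to share their actor features. It holds in the hard instances of Karimi and Tan, and it can be arranged in ours.

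The positive result follows from a general theorem: a policy set of bounded capacity is learnable online whenever mixtures of two of its members have linear action values.

## 1 Introduction

The tractability of reinforcement learning (RL) with linear action values depends on which policies are assumed to have them. If only the optimal policy does, there are exponential statistical and computational lower bounds [WAS21, WSG22, KLL+23]. If all policies do, polynomial time suffices with a simulator [YHA+22], and polynomially many episodes suffice without one [WGS23].

Karimi and Tan [KT25] introduced *partial $q^\pi$-realizability*, in which linearity is promised only for the policies that the learner must compete with. Their model has two feature maps. A critic map $\phi$ of dimension $d$ represents action values. An actor map $\phi'$ of dimension $d'$ defines a greedy or a softmax policy set. They prove hardness for both sets with essentially one construction, in which the actor's parameter vector is a truth assignment.

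**Motivating Questions.** That construction needs $d'$ to equal the number of variables. Many policy sets, however, have very few parameters, such as a stopping threshold or an admission level.

> *Q1: Does learning under partial $q^\pi$-realizability remain hard when $d'$ is constant?*
>
> *Q2: Is the answer the same for greedy and softmax policies?*

Enumeration does not settle Q1, because a threshold can induce as many policies as there are states. The obvious hard instance for thresholds, a binary search tree with one rewarding leaf, does not settle it either. Critic features that work for every choice of the leaf would need exponential dimension.

**Main Contributions.** We prove three results.

1. Tuning one threshold is computationally and statistically hard, although every threshold has exactly linear action values (Theorem 3.1). This lowers the actor dimension needed for hardness from the number of variables to two, which is optimal.
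2. For softmax policies with nondegenerate actor features, the sample complexity is polynomial in all parameters, and the running time is polynomial for fixed $d'$ (Theorem 3.2).
3. The difference is explained by mixtures. Realizability of pairwise mixtures suffices for sample-efficient online learning (Theorem 3.3). Nondegenerate softmax realizability forces this property, whereas greedy realizability does not.

Appendix A discusses earlier work and the ideas that we borrow.

## 2 Preliminaries

**Markov Decision Process.** An MDP has a finite layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, an initial state $s_1$, actions $\mathcal A=\{0,\dots,\kappa-1\}$, stochastic transitions, and rewards in $[0,1]$. We write $q^\pi$ and $v^\pi$ for the value functions of a policy $\pi$. For a function $g$ on $\mathcal S\times\mathcal A$, put $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. Such functions are zero at stage $H+1$.

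A *generative model* samples a reward and a next state at any requested pair $(s,a)$. An *online* learner can only run episodes from $s_1$, and it sees the features of all actions at the states it visits. Our lower bounds allow a generative model, and our algorithm is online.

**Linear Function Approximation.** A policy $\pi$ is *realizable* if there are $\theta^\pi_1,\dots,\theta^\pi_H\in\mathbb R^d$ with
$$q^\pi(s,a)=\langle\phi(s,a),\theta_h^\pi\rangle\qquad\text{for all }h,\ s\in\mathcal S_h,\ a\in\mathcal A .$$
Unmarked norms are Euclidean.

**Complexity and Probability Tools.** The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $2^{cn}$. We use three standard facts.

**Fact 2.1** (from [Ver12, Theorem 5.39]). There are constants $C_0\ge1$ and $c_0>0$ with the following property. If $r\ge C_0r'$, an $r\times r'$ matrix of independent uniform signs has least singular value at least $\sqrt r/2$ with probability at least $1-2e^{-c_0r}$.

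**Fact 2.2** [VV86]. Given a satisfiable formula on $n$ variables, one can efficiently add random affine constraints over $\mathbb F_2$ so that exactly one solution remains with probability $\Omega(1/n)$.

**Fact 2.3** (Pollard's inequality, [GKKW02, Theorem 9.1]). Let $\mathcal G$ be a class of functions with values in an interval of length $R$. Suppose that on any $n_0$ points it has a $(t/8)$-cover of size $\mathcal N$ in the maximum norm. Then the empirical means over $n_0$ i.i.d. samples satisfy
$$\Pr\Big[\sup_{g\in\mathcal G}|\hat{\mathbb E}g-\mathbb Eg|>t\Big]\le8\,\mathcal N e^{-n_0t^2/(128R^2)} .$$

## 3 Problem Statement and Main Results

### 3.1 Problems and Definitions

**Definition 3.1 (Greedy and softmax problems [KT25]).** Let $\phi':\mathcal S\times\mathcal A\to\mathbb R^{d'}$. A vector $\theta'\in\mathbb R^{d'}$, shared by all stages, defines two policies.

- The greedy policy maximizes $\langle\phi'(s,a),\theta'\rangle$ and breaks ties toward the lowest index.
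- The softmax policy has $\pi(a|s)\propto\exp\langle\phi'(s,a),\theta'\rangle$.

Call the resulting sets $\Pi^g$ and $\Pi^{sm}$. In **gLinear-$\kappa$-RL** we take $\Pi=\Pi^g$, and in **sLinear-$\kappa$-RL** we take $\Pi=\Pi^{sm}$. Every policy in $\Pi$ is promised to be realizable. With probability at least $2/3$, the learner must return a policy $\hat\pi$ that is *$\epsilon$-optimal relative to $\Pi$*:
$$v^{\hat\pi}(s_1)\ge\sup_{\pi\in\Pi}v^\pi(s_1)-\epsilon .$$

The output need not lie in $\Pi$. The time to run it for one episode counts toward the learner's running time. We treat $d$, $d'$ and $H$ as independent parameters (see Remark 4.2).

Throughout, $B\ge1$ is a known bound on the entries of $\phi$ and of $\theta_h^\pi$ for $\pi\in\Pi$. Our guarantees depend on $B$ only through $\log B$. For features with $L$-bit rational entries, Cramer's rule lets us take $\log B=\mathrm{poly}(d,L,\log H)$.

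**Definition 3.2 (Nondegenerate actor).** The *observation* at a state $s$ is the list $o=(o_a)_{a\ne0}$ with $o_a=\phi'(s,a)-\phi'(s,0)$. Let $\mathcal O$ be the set of distinct nonzero observations. The actor is *nondegenerate* if
$$\sum_{o\in\mathcal O}\sum_{a\ne0}n_{o,a}\,o_a\ne0\quad\text{for all integers }n_{o,a}\text{ with }0<\sum|n_{o,a}|\le4H .$$

Any number of states, at the same or different stages, may share an observation. Almost every table of observations is nondegenerate. Polynomially many bits also suffice. Draw the first coordinate of each $o_a$ independently from a grid of $\zeta^{-1}(2\kappa|\mathcal O|+1)^{4H}$ points. A union bound then gives nondegeneracy with probability at least $1-\zeta$.

**Definition 3.3 (Mixture realizability).** A set $\Pi$ of Markov policies is *mixture-realizable* if the policy $s\mapsto(1-\lambda)\pi(\cdot|s)+\lambda\pi'(\cdot|s)$ is realizable for all $\pi,\pi'\in\Pi$ and $\lambda\in[0,1]$.

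The weight $\lambda$ is the same in every state. Nothing is assumed about following $\pi$ at some stages and $\pi'$ at others.

**Definition 3.4 (Capacity).** A subset of $\Pi$ is an *$\alpha$-net* on a set of states if every $\pi\in\Pi$ is, at all these states, within $\ell_1$-distance $\alpha$ of one member of the subset. We say that $\Pi$ has *capacity* $\nu$ if, for any $m$ states and any $\alpha\in(0,1)$, it has an $\alpha$-net of size at most $(2m\kappa/\alpha)^\nu$.

For example, a finite set has capacity $\log_2|\Pi|$.

### 3.2 Main Results: Separating gLinear-$\kappa$-RL from sLinear-$\kappa$-RL

**Theorem 3.1 (One threshold is hard).** Let $\epsilon\le0.1$. Consider gLinear-2-RL with $d'=2$, $H=O(d^4)$, $B=3$, and total reward in $[0,1]$.

1. No randomized polynomial-time algorithm solves it unless NP = RP. Under rETH, none solves it in time $2^{o(d)}$. Both statements hold even if the algorithm is given the code of the simulator.
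2. Every learner needs $2^{\Omega(d)}$ generative-model queries, even with unlimited computation and full knowledge of $\mathcal S$, $\phi$ and $\phi'$.

Both parts remain true when the actor is nondegenerate.

For $d'=1$ there are at most three greedy policies, so the dimension in Theorem 3.1 is the smallest possible.

**Theorem 3.2 (Nondegenerate softmax is easy).** Let $\epsilon,\zeta\in(0,1)$. For sLinear-$\kappa$-RL with a nondegenerate actor, an online algorithm returns an $\epsilon$-optimal member of $\Pi^{sm}$ with probability at least $1-\zeta$. It uses
$$\tilde O\big((d'+dH)\,d^9H^{15}/\epsilon^2\big)$$
episodes. If features and rewards have $L$-bit entries, it runs in time $\big(dd'H\kappa L\log(2B/\zeta)/\epsilon\big)^{O(d')}$.

Here $\tilde O$ hides polylogarithmic factors in the parameters, including $\kappa$, $B$ and $1/\zeta$. No bound on $\theta'$ or on the logits is required.

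The hard instances of [KT25] have observations $2e_1,\dots,2e_{d'}$, so they are nondegenerate. By their softmax lower bound, the running time cannot be made polynomial in $d'$ under rETH.

**Theorem 3.3 (Mixtures suffice).** Let $\Pi$ be mixture-realizable with capacity $\nu$. An online algorithm returns an $\epsilon$-optimal member of $\Pi$ with probability at least $1-\zeta$, using $\tilde O\big((\nu+dH)d^9H^{15}/\epsilon^2\big)$ episodes.

## 4 Proof of Theorem 3.1

This section gives the construction. The reduction is completed in Appendix B, and Theorems 3.2 and 3.3 are proved in Appendix C.

### 4.1 Overview of the Proof

Let $N=2^n$. Identify $W=\{0,\dots,N-1\}$ with the leaves of the binary tree of depth $n$, in order. Let $F:W\to\{0,1\}$ be a function that equals 1 at no more than one point.

**Step-1: Construction of $M_F$.** We attach a vector $\mu_w$ to each threshold $w$ and a vector $f$ to each state-action pair. Up to an affine rescaling, the action value of threshold $w$ is $F(w)\langle f,\mu_w\rangle$. One random comparison with the threshold preserves this quantity in expectation, while *every* possible successor has a shorter $f$. This works for all but $O(n)$ thresholds, which we check directly. Eventually $f$ is exponentially short, and one random evaluation of $F$ supplies the remaining value.

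**Step-2: From a learner to a search algorithm.** Each transition of $M_F$ evaluates $F$ at $O(n)$ points. A policy can earn more than $1/2$ only if one of these evaluations returns 1.

### 4.2 A Closer Look at Step-1: Construction of $M_F$

#### 4.2.1 Design of the Weight Vectors

Fix an integer constant $b\ge\max(C_0,3/c_0)$ and let $k=8b^2n$.

**Lemma 4.1.** In time $\mathrm{poly}(n)$ one can sample a seed that, with probability at least $0.99$, defines vectors $\mu_w\in\mathbb Q^k$, $w\in W$, with the following properties.

(a) $\langle e_1,\mu_w\rangle=1$ and $\|\mu_w\|\le\sqrt2$.

(b) For every nonzero $f\in\mathbb Q^k$, the set $W$ splits into consecutive intervals $I_1<\dots<I_p$ with $p\le k$. Each $I_j$ is either a singleton, called *exposed*, or has a vector $y_j\in\{\pm1\}^k$ with
$$|\langle y_j,f\rangle|\ge\|f\|/2\qquad\text{and}\qquad\langle y_j,\mu_w\rangle=0\ \text{ for all }w\in I_j .$$

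Each $\mu_w$, and the intervals and vectors in (b), can be computed in polynomial time.

*Proof.* Give each internal node of the tree $b$ random rows in $\{\pm1\}^k$. We require two events.

- For every connected set of $k$ internal nodes containing the root, the $bk\times k$ matrix of their rows has least singular value at least $\sqrt{bk}/2$.
- For every leaf $w$, the $bn\times k$ matrix $A_w$ of the rows of its ancestors satisfies $A_wA_w^\top\succeq(k/4)I$.

There are at most $4^k$ sets of the first kind. By Fact 2.1, the failure probability is at most $2\cdot4^ke^{-3k}+2\cdot2^ne^{-24n}<0.01$. Each matrix has at most $bk^2$ entries, so $bk^2$-wise independent signs suffice. A random polynomial of degree less than $bk^2$ over a field of size $2^{O(n)}$ provides such signs, and it serves as the seed.

Let $P_w$ be the orthogonal projection onto the row space of $A_w$. Then
$$\|P_we_1\|^2=(A_we_1)^\top(A_wA_w^\top)^{-1}(A_we_1)\le4bn/k\le1/2 .$$
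Put $\mu_w=(e_1-P_we_1)/\|e_1-P_we_1\|^2$. This vector satisfies (a) and is orthogonal to every row of every ancestor of $w$.

For (b), call an internal node *blocked* if one of its rows $y$ has $|\langle y,f\rangle|\ge\|f\|/2$. Explore from the root, expanding every unblocked internal node that is reached. By the first event, every connected set of $k$ internal nodes containing the root includes a blocked node. Hence at most $k-1$ nodes are expanded, and the exploration stops at no more than $k$ nodes. Each of these is a leaf or is blocked. The sets of leaves below them are the required intervals. ∎

#### 4.2.2 Design of a Shrinking Transition

Set $\gamma=1/(74k^3)$.

**Lemma 4.2.** Let $\rho>0$ be rational, let $0\ne f\in\rho\mathbb Z^k$, and take the intervals of Lemma 4.1(b). Put $\tau_j=\min I_j$. In polynomial time one can compute vectors $f_j^0,f_j^1\in\frac{\gamma\rho}{4k^2}\mathbb Z^k$, for $j\in[p]$, such that:

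(a) $\|f_j^a\|^2\le(1-\gamma)\|f\|^2$ for all $j$ and $a$;

(b) every $w\in W$ that is not exposed satisfies
$$\frac1p\sum_{j=1}^p\big\langle f_j^{\mathbf 1[\tau_j\le w]},\mu_w\big\rangle=\langle f,\mu_w\rangle .$$

*Proof.* Put $g_0=0$, and put $g_j=0$ if $I_j$ is exposed. Otherwise let $g_j=f-\lambda_jy_j$, where $\lambda_j$ is a multiple of $\rho/(4k^2)$ nearest to $\|f\|^2/\langle y_j,f\rangle$. In the latter case,
$$\langle g_j,\mu_w\rangle=\langle f,\mu_w\rangle\qquad\text{for all }w\in I_j.\tag{1}$$
The rounding error in $\lambda_j$ is at most $\rho/(8k^2)$. Also $\rho\le\|f\|$ and $\|f\|/2\le|\langle y_j,f\rangle|\le\sqrt k\|f\|$. Thus, for all $j$,
$$|\langle g_j,f\rangle|\le\frac{\|f\|^2}{8k},\qquad\|g_j\|\le3\sqrt k\,\|f\|.\tag{2}$$
Define
$$f_j^a=(1-\gamma)f+a\,\gamma p\,(g_j-g_{j-1}).$$
These vectors lie on the stated grid, because $1/\gamma$ is an integer. By (2) and $p\le k$,
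$$\frac{\|f_j^a\|^2}{\|f\|^2}\le(1-\gamma)^2+\frac\gamma2+36\gamma^2k^3\le1-\frac{3\gamma}2+37\gamma^2k^3=1-\gamma .$$
This proves (a). If $w\in I_i$, then $\tau_j\le w$ exactly when $j\le i$. The average of the selected vectors therefore telescopes to $(1-\gamma)f+\gamma g_i$, and (1) gives (b). ∎

**Example 4.1.** The mechanism is visible in the plane. Let $f=(1,0)$, with $\mu_w=(1,1)$ on $I_1$ and $\mu_w=(1,-1)$ on $I_2$. Then $g_1=(0,1)$ and $g_2=(0,-1)$. The successors are $(1-\gamma,0)$, $(1-\gamma,2\gamma)$ and $(1-\gamma,-4\gamma)$, each of length $1-\gamma+O(\gamma^2)$. The mean successor is $(1-\gamma,\gamma)$ for $w\in I_1$ and $(1-\gamma,-\gamma)$ for $w\in I_2$. In both cases its inner product with $\mu_w$ is still 1.

#### 4.2.3 Design of the MDP

Let $H=3+2n/\gamma=O(n^4)$ and $\rho_h=(\gamma/(4k^2))^{h-1}$.

**States and Actions.** A *stage-$h$ label* is a pair $(c,f)$ satisfying these conditions:

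- $c\in[-3,3]$ is a rational number of at most $\mathrm{poly}(n)$ bits, for a fixed sufficiently large polynomial;
- $f\in\rho_h\mathbb Z^k$ and $\|f\|^2\le(1-\gamma)^{h-1}$;
- $c=0$ or $f=0$, and $f=0$ whenever $h\ge H-1$.

A state at stage $h$ consists of a number $\tau\in\{0,\dots,N\}$ and two stage-$h$ labels, one for each action. At stage $H$, the label of action 0 must be $(0,0)$. The initial state has $\tau=0$ and both labels equal to $(0,e_1)$. We have $\log|\mathcal S|=\mathrm{poly}(n)$.

**Features and Rewards.** If action $a$ has label $(c,f)$ in a state $s$ at stage $h$, set
$$\phi(s,a)=(1,c,f),\qquad\phi'(s,a)=\begin{cases}a\,(1,-\tau)&h<H,\\ a\,(0,1)&h=H.\end{cases}$$
The reward is $\frac12+\frac c6$ at stage $H$ and zero earlier. Thus $d=k+2=\Theta(n)$ and $d'=2$. Nothing so far depends on $F$.

**Transitions.** For $\|f\|\le1$, let $\mathrm{Pay}(w,f)$ be the following random state. Action 0 has label $(0,0)$, and a fair coin selects one of two cases:

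- $\tau=w$, and action 1 has label $(2\langle f,\mu_w\rangle,0)$;
- $\tau=w+1$, and action 1 has label $(-2\langle f,\mu_w\rangle,0)$.

These labels are valid because $2\sqrt2<3$. An action with label $(c,f)$ at stage $h<H$ leads to the following next state.

- **(T1)** If $f=0$, the next state has $\tau=0$ and both labels $(c,0)$. When $h=H-1$, action 0 gets the label $(0,0)$ instead.
- **(T2)** If $f\ne0$ and $h\le H-3$, evaluate $F$ at the points exposed by $f$. If $F(w)=1$ at one of them, go to $\mathrm{Pay}(w,f)$. Otherwise draw $j\in[p]$ uniformly, and go to the state with $\tau=\tau_j$ and labels $(0,f_j^0)$ and $(0,f_j^1)$, using Lemma 4.2 with $\rho=\rho_h$.
- **(T3)** If $f\ne0$ and $h=H-2$, draw $w\in W$ uniformly. If $F(w)=1$, go to $\mathrm{Pay}(w,Nf)$. Otherwise go to the state with $\tau=0$ and both labels $(0,0)$.

In (T3) we have $\|f\|^2\le(1-\gamma)^{2n/\gamma}\le N^{-2}$, so $\|Nf\|\le1$ as required.

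#### 4.2.4 Verification of Partial Realizability

**Proposition 4.1.** Every policy in $\Pi^g$ is realizable in $M_F$. If $F$ is not identically zero, the best of them has value $2/3$.

*Proof.* If $\theta'_2\le0$, the greedy policy takes action 0 at stage $H$. Its action values equal $1/2$ at every earlier stage, so its weights there are $(\frac12,0,0)$. At stage $H$ its weights are $(\frac12,\frac16,0)$.

If $\theta'_2>0$, the policy takes action 1 at stage $H$. At earlier stages it takes action $\mathbf 1[\tau\le w]$, where $w=\lceil\theta'_1/\theta'_2\rceil-1$. Let $x=\mu_w$ if $w\in W$ and $F(w)=1$, and let $x=0$ otherwise. Define $U(c,f)=c+\langle f,x\rangle$.

We claim that, from any state-action pair before stage $H$, the label that the policy selects next has the same expected value of $U$ as the current label. This is immediate for (T1).

Now suppose $F(w^*)=1$. At the random state $\mathrm{Pay}(w^*,f)$, the expected value of $U$ is
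$$\langle f,\mu_{w^*}\rangle\big(\mathbf 1[w^*\le w]-\mathbf 1[w^*+1\le w]\big)=\langle f,\mu_{w^*}\rangle\mathbf 1[w=w^*]=\langle f,x\rangle .$$
The last equality uses the uniqueness of $w^*$. This proves the claim for the first branch of (T2). It also proves it for (T3), where the factor $N$ cancels the probability $1/N$ of drawing $w^*$. If $F\equiv0$, both sides vanish in (T3).

In the second branch of (T2), either $x=0$ and the claim is trivial, or $F(w)=1$. In the latter case $w$ is not exposed, and Lemma 4.2(b) applies.

The final reward is $\frac12+\frac16U$, so the claim gives
$$q^\pi(s,a)=\Big\langle\phi(s,a),\big(\tfrac12,\tfrac16,\tfrac16x\big)\Big\rangle$$
at every pair. The initial value is $\frac12+\frac16\langle e_1,x\rangle$. It equals $2/3$ when $F(w)=1$, and $1/2$ otherwise. ∎

**Remark 4.1 (Nondegeneracy).** Multiplying $\phi'(s,\cdot)$ by a positive number changes no greedy policy. Replace $(1,-\tau)$ by $\sigma_\tau(1,-\tau)$, where
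$$\sigma_\tau=\sum_{i=0}^{4H-1}(R\tau)^i,\qquad R=4HN^{4H},\qquad0^0=1 .$$
These numbers have polynomially many bits. Take an integer relation of weight at most $4H$ among the observations. Its first coordinate reads $\sum_iR^ip_i=0$, where $p_i=\sum_\tau n_\tau\tau^i$ and $|p_i|<R$. Reducing modulo $R$ repeatedly shows that every $p_i$ is zero. At most $4H$ of the $n_\tau$ are nonzero, so the Vandermonde determinant forces them all to vanish. The second coordinate then forces the coefficient of $(0,1)$ to vanish too. The actor is therefore nondegenerate.

**Remark 4.2 (Padding).** The formulation in [KT25] requires $H$ and $\log|\mathcal S|$ to be $\Theta(d^{1/3})$. To meet it, append reward-free stages forming a binary tree until $H=\Theta(\log|\mathcal S|)$. Then add zero coordinates to $\phi$ until $d=H^3$. The blow-up is polynomial, so hardness under NP $\ne$ RP holds in that formulation as well.

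## 5 Conclusion and Future Work

A small actor does not make the greedy problem tractable: one threshold can encode an unstructured search over $2^{\Omega(d)}$ points. For nondegenerate softmax actors, polynomially many episodes always suffice, and computational hardness requires a growing actor dimension.

Theorem 3.2 uses exact realizability and nondegeneracy. We do not know whether nondegeneracy can be dropped, even for two actions. It cannot simply be enforced by preprocessing, since perturbing $\phi'$ may destroy the realizability promise. We have not optimized the polynomial in Theorem 3.3.

## References

- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- [DKL+21] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- [GKKW02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
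- [GM24] N. Golowich, A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- [JKA+17] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- [JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.
- [KLLM22] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
- [KLL+23] D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
- [KT25] S. Karimi, X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888.
- [KZW26] Y. Ke, Z. Zhang, R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
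- [Mha24] Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840.
- [Sch96] L. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.
- [SMSM00] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS 12*, 2000.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- [VV86] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.
- [WAJ+21] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. arXiv:2102.02049.
- [WAS21] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.
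- [WGS23] G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
- [WSG22] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. arXiv:2110.02195.
- [YHA+22] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. arXiv:2108.05533.
- [Zhe26] Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## A Further Discussion of Related Work

**Lower bounds.** The closest work is [KT25]. Its bounds are conditional and computational, and they use $d'=\Theta(d^{1/3})$. Its MDPs are deterministic, and its greedy result is stated under P $\ne$ NP. Our construction uses stochastic transitions and a randomized reduction.

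The query lower bounds under $q^*$-realizability in [WAS21, WSG22] use a growing number of actions and guarantee realizability of one policy. From them we take the plan of letting the signal decay geometrically, and of paying a large reward only when the learner hits a secret. Embedding a uniquely satisfiable formula in such a construction is due to [KLLM22]. The new ingredient is Lemma 4.2, which obtains the decay from comparisons with a single number. The random labelling in Lemma 4.1 is in the spirit of tree codes [Sch96].

Without realizability, thresholds are hard for a simpler reason. They can reach every leaf of a binary search tree, so their spanning capacity in the sense of [JLR+23] is exponential.

**Upper bounds.** When all policies are realizable, there are efficient planners [YHA+22], sample- and oracle-efficient online methods [WGS23, Mha24], an efficient online method for deterministic dynamics [KZW26], and an efficient offline method [Zhe26]. TensorPlan needs only one realizable policy. However, it uses a simulator, its cost is exponential in $\kappa$, and its action-value version assumes deterministic transitions [WAJ+21, WSG22].

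Theorem 3.3 extends the polynomial sample complexity of [WGS23] to restricted policy sets, with a larger polynomial. Their exactly realizable setting is the special case in which all policies are realizable and $\Pi$ consists of the stagewise greedy policies for $\phi$.

| Realizable policies | Actor dimension | Samples | Time | Source |
|---|---|---|---|---|
| All | – | polynomial | polynomial with a simulator | [WGS23, YHA+22] |
| $\Pi^g$ or $\Pi^{sm}$ | $\Theta(d^{1/3})$ | not addressed | hard | [KT25] |
| $\Pi^g$ | $2$ | $2^{\Omega(d)}$ | hard | Theorem 3.1 |
| $\Pi^{sm}$, nondegenerate | any | polynomial | polynomial for fixed $d'$ | Theorem 3.2 |

Our algorithm uses optimism with average Bellman errors, as in [JKA+17, DKL+21]. Like [WGS23], it adds a consistency test to optimism. Differentiating the Bellman equation is the classical route to the policy gradient theorem [SMSM00], and [GM24] used the fact that differentiation preserves linearity in the features. Our volume argument is the one behind barycentric spanners [AK08]. What is new is the use of the derivative as a linear certificate that a *fixed* critic has a low-rank error matrix, together with the proof that such certificates bound the number of rounds.

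## B A Closer Look at Step-2: From a Learner to a Search Algorithm

Fix a good seed and suppose that $F(w^*)=1$. An episode that never invokes $\mathrm{Pay}$ has reward exactly $1/2$, and no episode has reward above 1. By Proposition 4.1, a $0.1$-optimal policy has value at least $17/30$. It therefore invokes $\mathrm{Pay}$ with probability at least $2/15$. Invoking $\mathrm{Pay}$ requires evaluating $F$ at $w^*$.

Now simulate a learner that makes at most $Q$ queries, and then run its output for one episode. This procedure evaluates $F$ at no more than $k(Q+H)$ points. One of them is $w^*$ with probability at least $\frac23\cdot\frac2{15}=\frac4{45}$.

**Query lower bound.** Choose $w^*$ uniformly from $W$. The states, features and rewards do not depend on $w^*$. Until $w^*$ is evaluated, the procedure behaves exactly as it does for $F\equiv0$. It therefore finds $w^*$ with probability at most $k(Q+H)/N$. Hence
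$$Q\ge\frac{4\cdot2^n}{45k}-H=2^{\Omega(d)} .$$

**Time lower bound.** Given a 3-CNF formula on $n$ variables, apply Fact 2.2, and let $F$ indicate the remaining solutions. Sample a seed. The simulator of $M_F$ runs in polynomial time, and its code may be given to the learner. Run the procedure above, stopping it if it exceeds the learner's time bound. Accept as soon as an evaluation of $F$ returns 1.

An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability $\Omega(1/n)$. With $O(n)$ repetitions, a learner running in time $T$ gives a one-sided-error algorithm for 3-SAT running in time $T\cdot\mathrm{poly}(n)$. Since $d=\Theta(n)$, both computational claims follow. Remark 4.1 gives the last statement of Theorem 3.1. ∎

## C Proof of Theorems 3.2 and 3.3

### C.1 Overview of the Proof

**Step-1: From softmax policies to mixtures.** We show that a realizable nondegenerate softmax set is mixture-realizable and has capacity $O(d')$.

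**Step-2: Learning under mixture realizability.** Differentiating along a mixture gives linear constraints that the best policy's critic satisfies. We run an optimistic algorithm under these constraints and bound its number of rounds.

### C.2 A Closer Look at Step-1: From Softmax Policies to Mixtures

**Lemma C.1.** If the actor is nondegenerate and every softmax policy is realizable, then $\Pi^{sm}$ is mixture-realizable.

*Proof.* Definition 3.2 lists finitely many nonzero vectors. Choose $\xi\in\mathbb R^{d'}$ orthogonal to none of them, and put $o_0=0$. For each $o\in\mathcal O$, the numbers $\langle o_a,\xi\rangle$, $a\in\mathcal A$, are then distinct. Let $a(o)$ be the action that maximizes them.

Consider the policies that depend only on the observation and are uniform where the observation is zero. They include all mixtures of softmax policies. Parametrize them by $y_{o,a}=\pi(a|o)$ for $a\ne a(o)$. Each action value is a polynomial in $y$ of degree at most $H$.

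Fix a stage $h$ and a linear functional on $\mathbb R^{\mathcal S_h\times\mathcal A}$ that vanishes on the span of the critic features. Applying it to $q^\pi$ gives a polynomial $P(y)$ of degree at most $H$, which vanishes at every softmax policy. It suffices to show that $P$ is the zero polynomial.

Along the ray $\theta'=t\xi$, as $t\to\infty$,
$$y_{o,a}\sim\exp\big(-t\langle o_{a(o)}-o_a,\xi\rangle\big).$$
Thus a monomial with exponents $m_{o,a}$ is asymptotic to $e^{-tE(m)}$, where
$$E(m)=\Big\langle\sum_{o,a}m_{o,a}(o_{a(o)}-o_a),\,\xi\Big\rangle .$$

Take two distinct monomials of degree at most $H$. The difference of their sums is a formal integer combination of the $o_a$, of weight at most $4H$. Its coefficients are not all zero, and they sum to zero for each $o$. So some coefficient with $a\ne0$ is nonzero. By the choice of $\xi$, the two rates $E(m)$ differ.

If $P$ were nonzero, its monomial of smallest rate would dominate for large $t$. Then $P$ would not vanish along the ray, a contradiction. ∎

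**Lemma C.2.** The set $\Pi^{sm}$ has capacity $O(d')$. An $\alpha$-net on $m$ states can be computed in time $(2m\kappa/\alpha)^{O(d')}\mathrm{poly}(d',L)$.

*Proof.* Let $\beta=\alpha/6$ and $J=\lceil\beta^{-1}\ln(\kappa/\beta)\rceil$. Consider the hyperplanes
$$\langle\phi'(s,a)-\phi'(s,a'),\theta'\rangle=j\beta$$
for the given states, all pairs of actions, and all integers $|j|\le J$. Their number is $M=(2m\kappa/\alpha)^{O(1)}$. They produce at most $(2M+1)^{d'}$ sign patterns. We find one point for each pattern by inserting the hyperplanes one at a time and solving linear programs.

Take two parameters with the same pattern, and one of the states. The parameters share a maximizing action there. Scale their softmax weights $z_a$ and $z'_a$ so that this action has weight 1. For each $a$, either $|\ln z_a-\ln z'_a|\le\beta$ or both weights are at most $\beta/\kappa$. Hence
$$\|z-z'\|_1\le2\beta\|z\|_1+\beta\le3\beta\|z\|_1 .$$
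After normalization, the two action distributions are within $\ell_1$-distance $6\beta=\alpha$. ∎

### C.3 A Closer Look at Step-2: Learning under Mixture Realizability

Fix $\pi^\circ\in\Pi$ with value within $\epsilon/8$ of the supremum over $\Pi$, and write $q^\circ=q^{\pi^\circ}$.

**Lemma C.3 (Derivative identity).** For every $\pi\in\Pi$ there is a function $\dot q^\pi$, linear in $\phi$ at each stage, such that $|\dot q^\pi|\le H^2$ and
$$(q^\circ+\dot q^\pi)(s,a)=\mathbb E\big[r+q^\circ(s',\pi)+\dot q^\pi(s',\pi^\circ)\,\big|\,s,a\big].\tag{3}$$
For $\pi=\pi^\circ$ it is the zero function.

*Proof.* The action-value function of $(1-\lambda)\pi^\circ+\lambda\pi$ is a polynomial in $\lambda$. For $\lambda\in[0,1]$ it lies in the space of stagewise linear functions. So does its derivative at $\lambda=0$, which we call $\dot q^\pi$. Differentiating the Bellman equation gives
$$\dot q^\pi(s,a)=\mathbb E\big[q^\circ(s',\pi)-q^\circ(s',\pi^\circ)+\dot q^\pi(s',\pi^\circ)\,\big|\,s,a\big].$$
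The bound follows by backward induction, since $q^\circ\in[0,H]$. Adding the Bellman equation for $q^\circ$ gives (3). ∎

**Parameters.** Let $D=dH+1$, and let $\iota$ be the least positive integer with $2^\iota>32D^4HB^2\iota/\epsilon$. Put
$$K=D\iota,\qquad m=D^2\iota,\qquad T=Km,\qquad\eta=\frac{\epsilon}{16Dm},\qquad\alpha=\frac{\eta}{8H^3}.$$
The batch size $n_0=\tilde O((\nu+dH)H^6/\eta^2)$ is fixed in the proof of Lemma C.4.

**Empirical Bellman Errors.** For $x=(x^{(0)},\theta_1,\dots,\theta_H)\in\mathbb R^D$, let $Q_x(s,a)=\langle\phi(s,a),\theta_h\rangle$ for $s\in\mathcal S_h$. In round $i$, the algorithm runs a policy $\pi_i$ for $n_0$ episodes. Let $\hat{\mathbb E}_i$ denote the average over this batch, and let $\hat J_i$ be its average return. For any policy $\pi$, define $\chi_i(\pi)\in\mathbb R^D$ by
$$\langle\chi_i(\pi),x\rangle=\hat{\mathbb E}_i\sum_{h=1}^H\big[Q_x(s_h,\pi_i)-x^{(0)}r_h-Q_x(s_{h+1},\pi)\big].$$
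Its entries have absolute value at most $2HB$. When $\pi=\pi_i$ and $x^{(0)}=1$, the sum telescopes:
$$\langle\chi_i(\pi_i),x\rangle=Q_x(s_1,\pi_i)-\hat J_i.\tag{4}$$

**Algorithm.** For $t=1,\dots,T$, do the following.

1. Compute an $\alpha$-net of $\Pi$ on $s_1$ and all states seen so far.
2. Maximize $Q_x(s_1,\pi)$ over policies $\pi$ in the net, vectors $x\in[-B,B]^D$ with $x^{(0)}=1$, and vectors $u_1,\dots,u_{t-1}\in\mathbb R^D$, subject to
$$|\langle\chi_i(\pi),x\rangle|\le\eta\qquad\text{for all }i<t,\tag{5}$$
$$|\langle\chi_i(\pi_j),x\rangle+\langle\chi_i(\pi),u_j\rangle|\le\eta\qquad\text{for all }i,j<t.\tag{6}$$
Let $(\pi_t,x_t)$ be a maximizer. Abort if the program is infeasible.
3. Run $\pi_t$ for $n_0$ episodes. If $\hat J_t\ge Q_{x_t}(s_1,\pi_t)-\epsilon/2$, return $\pi_t$.

For each fixed $\pi$, line 2 is a linear program.

**Lemma C.4 (Optimism).** With probability at least $1-\zeta$, the following hold in every round: the program is feasible, $Q_{x_t}(s_1,\pi_t)\ge v^{\pi^\circ}(s_1)-\alpha H$, and $|\hat J_t-v^{\pi_t}(s_1)|\le\eta$.

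*Proof.* Let $x^\circ$ consist of a leading 1 followed by the weights of $q^\circ$. Let $u^\pi$ consist of a leading 0 followed by the weights of $\dot q^\pi$, with $u^{\pi^\circ}=0$. Condition on the history before batch $i$. Then
$$\langle\chi_i(\pi),x^\circ\rangle+\langle\chi_i(\pi^\circ),u^\pi\rangle=\hat{\mathbb E}_i\,g_\pi,$$
where
$$g_\pi=\sum_{h=1}^H\big[(q^\circ+\dot q^\pi)(s_h,\pi_i)-r_h-q^\circ(s_{h+1},\pi)-\dot q^\pi(s_{h+1},\pi^\circ)\big].$$
By (3), $g_\pi$ has mean zero under $\pi_i$. Also $|g_\pi|\le3H^3$.

We cover the class $\{g_\pi:\pi\in\Pi\}$ on any $n_0$ trajectories. First take an $\eta/(32H^2)$-net of $\Pi$ on their states. The functions $\dot q^\pi$ lie in a maximum-norm ball of radius $H^2$, in a space of dimension at most $dH$. Cover this ball at scale $\eta/(64H)$. Together these give an $(\eta/16)$-cover of size at most
$$(64n_0H^3\kappa/\eta)^\nu\,(1+128H^3/\eta)^{dH}.$$

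Apply Fact 2.3 and a union bound over the $T$ rounds. For a suitable $n_0=\tilde O((\nu+dH)H^6/\eta^2)$, with probability at least $1-\zeta/2$,
$$|\langle\chi_i(\pi),x^\circ\rangle+\langle\chi_i(\pi^\circ),u^\pi\rangle|\le\eta/2\qquad\text{for all }i\text{ and all }\pi\in\Pi.\tag{7}$$
Hoeffding's inequality gives the claim about $\hat J_t$, in all rounds, with probability at least $1-\zeta/2$.

In round $t$, let $\tilde\pi$ be a member of the net that approximates $\pi^\circ$. Replacing $\chi_i(\pi^\circ)$ by $\chi_i(\tilde\pi)$ changes its inner product with $x^\circ$ by at most $\alpha H^2$. It changes its inner product with any $u^\pi$ by at most $\alpha H^3$.

Consider the candidate $\tilde\pi$, $x^\circ$, $u_j=u^{\pi_j}$. Inequality (7) with $\pi=\pi^\circ$ gives (5), and with $\pi=\pi_j$ it gives (6). The candidate is therefore feasible, and its objective value is at least $v^{\pi^\circ}(s_1)-\alpha H$. ∎

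**Lemma C.5 (Termination).** If the program is always feasible, the algorithm returns a policy within $T$ rounds.

*Proof.* Suppose that it does not, and define $G_{ij}=\langle\chi_i(\pi_j),x_j\rangle$ for $i,j\in[T]$. By (4), (5) and the bounds on the entries,
$$G_{jj}>\epsilon/2,\qquad|G_{ij}|\le\eta\ \text{ for }i<j,\qquad|G_{ij}|\le\Lambda:=2DHB^2 .\tag{8}$$
So $G$ is nearly triangular with a large diagonal. We will find a diagonal block that is also nearly of low rank.

*A block whose critics are spanned by later ones.* Let $\rho=\eta/(2HB)$. For $\ell=0,\dots,K$, let $V_\ell$ be the largest absolute determinant of $D$ vectors taken from
$$\{\rho e_1,\dots,\rho e_D\}\cup\{x_t:\ell m<t\le T\}.$$
We have $V_K=\rho^D$, and Hadamard's inequality gives $V_0\le(\sqrt DB)^D$. The choice of $\iota$ ensures $\sqrt DB/\rho<2^\iota$, so $V_0/V_K<2^K$. Hence $V_{\ell-1}\le2V_\ell$ for some $\ell\in[K]$.

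Let $z_1,\dots,z_D$ attain $V_\ell$, and let $I=\{(\ell-1)m+1,\dots,\ell m\}$. By Cramer's rule, each $j\in I$ has a representation
$$x_j=\sum_{r=1}^Dc_{jr}z_r\qquad\text{with }|c_{jr}|\le2.\tag{9}$$

*This block is nearly of low rank.* For each $r$, consider the matrix $Z^r=\big(\langle\chi_i(\pi_j),z_r\rangle\big)_{i,j\in I}$. We claim that it is entrywise within $\eta$ of a matrix of rank at most $D$.

- If $z_r$ is one of $\rho e_1,\dots,\rho e_D$, the zero matrix works.
- Otherwise $z_r=x_t$ for some $t>\ell m$. By constraint (6) in round $t$, the matrix $\big(-\langle\chi_i(\pi_t),u_j\rangle\big)_{i,j\in I}$ works, where the $u_j$ are those chosen in that round.

By (9), $G_{ij}=\sum_rc_{jr}Z^r_{ij}$ on $I\times I$. Rescaling columns does not increase rank. So this block of $G$ is entrywise within $2D\eta$ of a matrix of rank at most $D^2$.

*Contradiction.* Let $G'$ be the block with its entries above the diagonal set to zero. By (8), $|\det G'|>(\epsilon/2)^m$, and every singular value of $G'$ is at most $m\Lambda$.

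The matrix $G'$ is entrywise within $3D\eta$ of a matrix of rank at most $D^2$. Hence all but $D^2$ of its singular values are at most $3Dm\eta\le\epsilon/4$. It follows that
$$(\epsilon/2)^m<(m\Lambda)^{D^2}(\epsilon/4)^{m-D^2}.$$
Since $m=D^2\iota$, this says that $2^\iota<4m\Lambda/\epsilon=8D^3HB^2\iota/\epsilon$. That contradicts the choice of $\iota$. ∎

**Proof of Theorem 3.3.** On the event of Lemma C.4, Lemma C.5 shows that the algorithm returns some $\pi_t\in\Pi$. Its value satisfies
$$v^{\pi_t}(s_1)\ge Q_{x_t}(s_1,\pi_t)-\frac\epsilon2-\eta\ge\sup_{\pi\in\Pi}v^\pi(s_1)-\frac\epsilon8-\alpha H-\frac\epsilon2-\eta\ge\sup_{\pi\in\Pi}v^\pi(s_1)-\frac{3\epsilon}4 .$$
We have $T=\tilde O(D^3)$ and $1/\eta=\tilde O(D^3/\epsilon)$. The number of episodes is therefore at most $Tn_0=\tilde O\big((\nu+dH)d^9H^{15}/\epsilon^2\big)$. ∎

**Proof of Theorem 3.2.** By Lemmas C.1 and C.2, Theorem 3.3 applies with $\nu=O(d')$. Each round builds a net on at most $Tn_0H$ states and solves one linear program of polynomial size for each member.

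To make these programs rational, use the net's policies with their probabilities rounded to $\ell_1$-accuracy $\alpha$, both in the programs and when collecting data. Lemma C.5 is unaffected. So is the concentration argument in Lemma C.4, which allows any data-collecting policy.

The error added to (7) in the feasibility argument becomes at most $3\alpha H^3<\eta/2$. The loss in optimism becomes $2\alpha H$. Returning the unrounded softmax policy costs at most a further $\alpha H^2$. These extra losses fit within the unused $\epsilon/4$. The running time follows from Lemma C.2 and polynomial-time linear programming. ∎
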